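# UNROLLED PROXIMAL NETWORKS ARE UNIVERSAL META-LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unrolled proximal networks learn a task by alternating a plain gradient step with a meta-learned piecewise linear function of each coordinate. They were designed for factorized priors, and they have no memory beyond the model parameters. This work determines what they can represent. On any given smooth model whose loss does not split into independent blocks, two pieces per function suffice to approximate *every* gradient-based learning rule, including the Bayes estimator of a non-factorized prior. Under a quantitative coupling condition, first-order algorithms with linear memory are simulated with polynomial depth and logarithmic precision. When the functions must be genuine proximal operators, a sign condition appears. For least squares in dimension $d$, with a Gram matrix $\mathbf H$ that has nonzero entries and rank other than $d-1$, universality holds if and only if the products $H_{ij}H_{jk}H_{ki}$ over distinct indices take both signs. Gaussian designs with two or more shots violate this condition with probability exponentially small in $d$. Convex regularizers do not suffice at any depth.

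## 1 INTRODUCTION

Learning from a handful of examples requires prior knowledge, which meta-learning collects from related tasks. How much of that knowledge can be used depends on the base-learner that stores it. Recurrent base-learners (Ravi & Larochelle, 2017) can store very general learning rules. Optimization-based ones (Finn et al., 2017) are more structured, and are usually associated with a narrow family of priors.

To widen that family, Zhang & Giannakis (2024) introduced MetaProxNet. It unrolls proximal gradient descent (PGD) and learns a piecewise linear function (PLF) with $C$ pieces for each step and coordinate. Assuming that the optimal regularizer factorizes across coordinates, they bound the distance to the corresponding PGD iterate by $\mathcal O(1/C)$ or $\mathcal O(1/C^2)$. These bounds leave the motivating question open. Task priors rarely factorize, and PGD need not be the best way to use them. What does the architecture lose against the *best possible* learner?

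Existing universality theorems do not answer this question. Finn & Levine (2018) and Abbe & Sandon (2020) emulate a learning algorithm by constructing a special model that contains the emulator. Here the model is given and may be as simple as linear regression. Its coordinates interact only through the gradient of an unknown task. Four results are established in this setting.

i) The learners that the architecture can approximate are characterized exactly. Unless the loss splits into blocks, these are all learners, already for $C=2$ (Theorem 3.1).

ii) For genuine proximal operators, universality in least squares is governed by the signs of the Gram matrix (Theorems 3.3 and 4.1). The positive result extends to deep models with a linear head (Theorem 3.5).

iii) First-order algorithms with linear memory are simulated with polynomial overhead, and the simulation tolerates rounding (Theorem 3.9).

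iv) Convex regularizers impose a Lipschitz bound that is independent of depth, so nonconvexity is necessary (Theorem 4.2).

## 2 PROBLEM SETUP

A random task $t$ supplies a training loss $\mathcal L_t:\mathbb R^d\to\mathbb R$ with locally Lipschitz gradient. Write $\mathbf g:=-\nabla\mathcal L_t$, and assume that each $\mathbf g(\boldsymbol\theta)$ is measurable in $t$. A **learner** is an $\mathbb R^d$-valued random variable $\boldsymbol\Phi$ that is measurable with respect to $\{\mathbf g(\boldsymbol\theta)\}_{\boldsymbol\theta\in\mathbb R^d}$. All $\sigma$-fields are completed. When $\mathcal L_t$ is a negative log-likelihood, the posterior mean is a learner, because $\mathbf g$ determines $\mathcal L_t$ up to an additive constant.

The unrolled base-learner starts at $\boldsymbol\theta^0=\mathbf 0$ and outputs $\boldsymbol\theta^K$, where

$$\theta_i^k=p_i^k\big(\theta_i^{k-1}+\alpha g_i(\boldsymbol\theta^{k-1})\big),\qquad i=1,\dots,d,\quad k=1,\dots,K. \tag{1}$$

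The step size $\alpha>0$ and the PLFs are shared by all tasks. Each PLF has the form

$$p(z)=c+a\min(z,0)+b\max(z,0). \tag{2}$$

This is MetaProxNet with $C=2$ and its fixed uniform knots.

Fix any $\eta\in(0,1]$. A **network** is an instance of (1)–(2) in which all slopes satisfy $|a|,|b|\in[(1+\eta)^{-1},1+\eta]$. The network is **proximal** if all slopes are positive. In that case each $p$ equals $\mathrm{prox}_{\mathcal R,\alpha}$ for the regularizer given by $\alpha\mathcal R'=p^{-1}-\mathrm{id}$. MetaProxNet as implemented does not constrain the signs of the slopes, but only monotone PLFs are proximal operators (Gribonval & Nikolova, 2020). Both versions will be treated. A **limit** of networks means a limit in probability of their outputs.

Join $i\ne j$ by an edge if $g_i$ depends on $\theta_j$. This relation is symmetric, since it holds exactly when some mixed second difference of $\mathcal L_t$ in these two coordinates is nonzero. The connected components are the **blocks** of the task, and $B_i$ denotes the block containing $i$.

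A **least-squares task** has loss $\frac12\|\mathbf y-\mathbf X\boldsymbol\theta\|_2^2$ with $\mathbf X\in\mathbb R^{n\times d}$. Thus $\mathbf g(\boldsymbol\theta)=\mathbf b-\mathbf H\boldsymbol\theta$, where $\mathbf H:=\mathbf X^\top\mathbf X$ and $\mathbf b:=\mathbf X^\top\mathbf y$. A symmetric matrix is **dense** if its off-diagonal entries are nonzero. It is **mixed** if, in addition, the products $H_{ij}H_{jk}H_{ki}$ over distinct $i,j,k$ take both signs.

## 3 UNIVERSAL LEARNING USING UNROLLED NETWORKS

The proofs for this section are in Apps. A–D. In every statement, the step size can be taken as small as desired.

### 3.1 LEARNERS REPRESENTED BY TWO-PIECE FUNCTIONS

Let $\mathcal F_i$ be generated by the variables $1[j\in B_i]$ and $1[j\in B_i]\,g_j(\boldsymbol\theta)$, over all $j$ and $\boldsymbol\theta$. It holds the information in the block of $i$.

**Theorem 3.1** (Exact expressive power). *A learner $\boldsymbol\Phi$ is a limit of networks if and only if each $\Phi_i$ is $\mathcal F_i$-measurable. In particular, if tasks have one block almost surely, then every learner is a limit of networks.*

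To pass to mean-square risk, the output will be *clipped*, meaning projected onto a cube of our choice.

**Corollary 3.2** (Bayes optimality). *Let the true parameter $\boldsymbol\theta^*$ have any prior with finite second moment, and let $\mathcal L_t$ be the negative log-likelihood. If tasks have one block almost surely, then the infimum of $\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_2^2$ over clipped networks equals the Bayes risk.*

Thus the prior need not factorize, and the number of pieces need not grow with the accuracy. This is consistent with the bounds of Zhang & Giannakis (2024), in which $K$ is fixed.

### 3.2 LEARNERS REPRESENTED BY GENUINE PROXIMAL OPERATORS

The monotone case is harder. A proximal operator cannot reverse the order of two tasks in any coordinate. Every reversal must therefore come from the gradient, whose signs vary with the task.

**Theorem 3.3** (Least squares). *Consider any distribution of least-squares tasks for which $\mathbf H$ is almost surely dense. For every learner $\boldsymbol\Phi$, the learner $\boldsymbol\Phi\cdot1[\mathbf H\text{ is mixed}]$ is a limit of proximal networks.*

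**Corollary 3.4** (Few-shot regression). *Let $\mathbf y=\mathbf X\boldsymbol\theta^*+\mathbf w$, with the three variables independent. Suppose that $\mathbf X$ has $n\ge2$ rows of i.i.d. standard normal entries, $\mathbf w$ is white Gaussian noise, and $\boldsymbol\theta^*$ has any prior with finite second moment. The infimum of the risk over clipped proximal networks exceeds the Bayes risk by at most*

$$2\,(3/4)^{\lfloor d/3\rfloor}\;\mathbb E\|\boldsymbol\theta^*\|_2^2 .$$

A linear head can also steer the hidden layers of a deep model.

**Theorem 3.5** (Deep models). *Let $\boldsymbol\theta=(\mathbf w,\mathbf v)$ and $\mathcal L_t=\frac12\|\mathbf y-\mathbf X(\mathbf v)\mathbf w\|_2^2$, where the task's feature matrix $\mathbf X(\mathbf v)$ is $\mathcal C^2$ in the hidden parameters $\mathbf v$. Suppose there is a point $\mathbf v^\circ$ such that each hidden index $i$ has a head index $j(i)$ with $\mathbf y^\top\partial_i\mathbf X(\mathbf v^\circ)\mathbf e_{j(i)}\neq0$ almost surely. Then, on the event that $\mathbf X(\mathbf v^\circ)^\top\mathbf X(\mathbf v^\circ)$ is mixed, every learner is a limit of proximal networks.*

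### 3.3 POLYNOMIAL BOUNDS ON DEPTH AND PRECISION

The preceding results rest on a simulation theorem. Fix $A\ge1$. An **$(N,S)$-program** has registers $x_1,\dots,x_d\in\{-N,\dots,N\}$, initially zero. It executes a fixed list of $S$ instructions and outputs $A\mathbf x/N$. There are two kinds of instruction, each with an arbitrary lookup table $F$.

- An *update* sets $x_i\leftarrow F(x_i,x_j)$, where $i=j$ is allowed. It is skipped if $j\notin B_i$.
- A *query* sets $x_i\leftarrow F(x_i,q)$, where $q$ is an integer with $|q-Ng_i(\mathbf u(\mathbf x))|\le1$. Here $\mathbf u(\mathbf x)=(u_1(x_1),\dots,u_d(x_d))$, and each $u_j$ is a nondecreasing table with values in $[-A,A]$.

A *run* is an execution with any admissible answers $q$. Monotonicity of $u_j$ is no restriction, since an update can permute the values of a register.

For $N$ polynomial in $d$, a register can hold any fixed number of $\mathcal O(\log d)$-bit words. Programs therefore cover fixed-point implementations of first-order methods with $\mathcal O(d)$ words of memory. Examples include ridge regression with a full prior covariance, PGD with a neural denoiser of width $\mathcal O(d)$, and recurrent optimizers with $\mathcal O(d)$ hidden units.

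A **probe** from $j$ to $i\ne j$ is a pair $\mathbf u^-,\mathbf u^+\in[-A,A]^d$ for which $\mathbf u^+-\mathbf u^-$ is a positive multiple of $\mathbf e_j$. Let $G\geq1$ be an integer and let $\gamma\in(0,1]$.

**Assumption 3.6.** For every task, $\mathbf g$ is bounded by $G$ and is $G$-Lipschitz on $[-6A,6A]^d$, both in $\|\cdot\|_\infty$.

**Assumption 3.7.** There is a fixed list of $Q$ probes with the following property. For every task, the arcs $j\to i$ of the probes satisfying $|g_i(\mathbf u^+)-g_i(\mathbf u^-)|\ge\gamma$ make each block strongly connected.

**Assumption 3.8.** There is a fixed probe from $j$ to $i$ for each of the $Q=d(d-1)$ ordered pairs. Every task has signs $s_{ij}=s_{ji}\in\{\pm1\}$ such that $s_{ij}g_i(\mathbf u^+)\ge\gamma$ and $s_{ij}g_i(\mathbf u^-)\le-\gamma$ on that probe.

The connecting arcs and the signs may vary with the task, and they are not given to the network.

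**Theorem 3.9** (Polynomial simulation). *There is a universal polynomial $\Pi$ in $d,N,S,A,G,Q,1/\gamma,1/\eta,1/\epsilon,1/\delta$ such that the following holds under Assumption 3.6. Take any $(N,S)$-program, any $\epsilon,\delta\in(0,1]$, and any $\alpha\le1/\Pi$.*

*(i) Under Assumption 3.7, there is a network of depth at most $\Pi/\alpha$ such that, with probability at least $1-\delta$, its output is within $\epsilon$ in $\|\cdot\|_\infty$ of the output of a run.*

*(ii) Under Assumption 3.8, there is a proximal network of depth at most $\Pi/\alpha$ such that, with probability at least $1-\delta$, its output is within $\epsilon$ of the output of a run if $(s_{ij})$ is mixed, and within $\epsilon$ of $\mathbf 0$ otherwise.*

*Both conclusions persist if every iterate is perturbed by an arbitrary vector of sup norm at most $\alpha^2$.*

With $\alpha=1/\Pi$, the depth is polynomial and the iterates can be rounded to $\mathcal O(\log\Pi)$ bits per coordinate.

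## 4 ABLATION ANALYSIS

This section shows which ingredients of Theorem 3.3 cannot be removed. Fix $\mathbf X\neq\mathbf 0$ with $d\ge2$, let $\mathbf y$ have a positive density on $\mathbb R^n$, and require $\alpha<1/\|\mathbf H\|_2$. The negative statements allow any depth and any shared initialization. Their proofs are in App. E.

**Theorem 4.1** (Sign dichotomy). *Let $\mathbf H$ be dense with rank different from $d-1$. Every learner is a limit of proximal networks if and only if $\mathbf H$ is mixed. If $\mathbf H$ is not mixed, some linear learner is not a limit of (1), even with arbitrary nondecreasing $p_i^k$.*

With $C=1$ the output is affine in $\mathbf y$, so two pieces are necessary. Slopes above one are necessary as well.

**Theorem 4.2** (Convex barrier). *There is $\kappa(\mathbf X)<\infty$ such that the output of (1) is $\kappa(\mathbf X)$-Lipschitz in $\mathbf y$ whenever all $p_i^k$ are proximal operators of convex functions. Consequently, the posterior mean of some two-point prior is not a limit of such outputs.*

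This bound holds even when $n<d$, where the gradient step is not a strict contraction.

## 5 CONCLUSIONS AND OUTLOOK

With untied weights and enough depth, coordinatewise PLFs express every learner that the block structure of the loss permits. Genuine proximal operators do so on mixed least-squares tasks. Factorized layers therefore do not imply a factorized prior, which calls for care when reading a prior off the plots of individual PLFs.

These are representation results. The step size must be small, the polynomial $\Pi$ has high degree, and nothing is claimed about what meta-training finds. Open questions include i) the optimal depth; ii) the sign dichotomy at rank $d-1$; and iii) which Bayes estimators remain attainable when $\mathbf H$ is not mixed.

## REFERENCES

E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

A. Agrachev and A. Sarychev. Control in the spaces of ensembles of points. *SIAM J. Control Optim.*, 2020.

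H. H. Bauschke and T. T. Tung. On a result by Meshulam. arXiv:2506.22553, 2025.

M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

C. Cuchiero, M. Larsson, and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.*, 2020.

Y. Duan, L. Li, G. Ji, and Y. Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. Preprint, 2022.

C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

C. Finn and S. Levine. Meta-learning and universality: Deep representations and gradient descent can approximate any learning algorithm. *ICLR*, 2018.

D. Graça, M. Campagnolo, and J. Buescu. Computability with polynomial differential equations. *Adv. Appl. Math.*, 2008.

R. Gribonval and M. Nikolova. A characterization of proximity operators. *J. Math. Imaging Vis.*, 2020.

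F. Harary. On the notion of balance of a signed graph. *Michigan Math. J.*, 1953.

M. W. Hirsch. Systems of differential equations which are competitive or cooperative I. *SIAM J. Math. Anal.*, 1982.

A. Karan, K. Shah, S. Chen, and Y. C. Eldar. Unrolled denoising networks provably learn optimal Bayesian inference. *NeurIPS*, 2024.

R. Meshulam. On products of projections. *Discrete Math.*, 154:307–310, 1996.

S. Ravi and H. Larochelle. Optimization as a model for few-shot learning. *ICLR*, 2017.

H. Siegelmann and E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 1995.

B. Tan, A. Yang, and C. Rush. Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

Y. Zhang and G. B. Giannakis. Meta-learning priors using unrolled proximal networks. *ICLR*, 2024.

## A FROM REGISTER MOVES TO NETWORK LAYERS

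Assumption 3.6 is in force, and every layer may be followed by a perturbation of size at most $\alpha^2$. Distances are measured in $\|\cdot\|_\infty$. The first lemma builds a staircase function from two-piece layers.

**Lemma A.1.** *Let $0<\xi\le1$ and $\Lambda:=1+4A/\xi$. For each coordinate, take at most $m$ closed intervals in $[-2A,2A]$, at mutual distance at least $\xi$. Assign them targets in $[-2A,2A]$ that are nondecreasing from left to right. There are $\ell=\mathcal O(m\eta^{-1}\log\Lambda)$ proximal layers with the following property. If $\alpha\le\xi/(4\ell\Lambda^3G)$ and each input coordinate lies in one of its intervals, then the output is within $\xi$ of the corresponding targets.*

*Proof.* Fix a coordinate. Take the continuous function that equals the target on each interval, is linear on the gaps, and is constant beyond the extreme intervals. Add $\xi z/(4A)$ and call the result $P$. On the intervals, $P$ is within $\xi/2$ of the targets. It has knots $z_1<\dots<z_r$ with $r\le2m$, and slopes $\lambda_0,\dots,\lambda_r\in[1/\Lambda,\Lambda]$.

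Let $P_k$ be the PLF that vanishes at $-2A$ and has knots $z_1,\dots,z_k$ and slopes $\lambda_0/\Lambda,\dots,\lambda_k/\Lambda$. Then $P_0$ is a translation followed by a scaling, and $P=\Lambda P_r+P(-2A)$. To obtain $P_k$ from $P_{k-1}$, subtract $P_{k-1}(z_k)$, multiply the positive part by $\lambda_k/\lambda_{k-1}$, and add $P_{k-1}(z_k)$ back. Split each multiplication into $\mathcal O(\eta^{-1}\log\Lambda)$ equal factors in $[(1+\eta)^{-1},1+\eta]$. This writes $P$ as a composition of admissible increasing maps (2). Pad with identities so that all coordinates use $\ell$ maps.

Every initial segment of this composition is a bijection of $\mathbb R$ with slopes in $[\Lambda^{-2},\Lambda]$, and it maps $[-2A,2A]$ into $[-5A,5A]$. Hence every consecutive segment is $\Lambda^3$-Lipschitz.

Now insert the gradient steps and perturbations. While the iterate lies in $[-6A,6A]^d$, each layer introduces an error of at most $\alpha G+\alpha^2\le2\alpha G$. By induction, the total deviation is at most $2\ell\Lambda^3\alpha G\le\xi/2$, and the iterate stays in that cube. $\square$

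Consider three **moves** on integer registers that start at zero.

- A *relabeling* sets $x_i\leftarrow F(x_i)$ with $F$ nondecreasing. It is enough to specify $F$ on the values that can occur.
- A *test* sets $x_i\leftarrow x_i+1[g_i(\mathbf u(\mathbf x))>c]$, where $|c|\le G$ and $\mathbf u$ is as in a query. Its *margin* is $|g_i(\mathbf u(\mathbf x))-c|$.
- A *fold* sets $x_i\leftarrow|x_i|$.

**Proposition A.2.** *Take $T$ moves that keep the registers in $[-W,W]$ and leave them in $[-N,N]$, where $W\ge N\ge1$. Let $\mu\in(0,1]$. There is a polynomial $\Pi_0$ in $T,W,A,G,1/\mu,1/\eta,1/\epsilon$ such that, for every $\alpha\le1/\Pi_0$, some network of depth at most $\Pi_0/\alpha$ has the following property. On every task for which all tests have margin at least $\mu$, its output is within $\epsilon$ of $A\mathbf x/N$. The network is proximal if no fold is used.*

*Proof.* Set

$$h:=\frac{\mu}{16GW},\qquad \tau_0:=\frac h{16G},\qquad \xi:=\min\Big\{\epsilon,\frac{\tau_0\mu}{16}\Big\}.$$

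Take $\alpha$ as in Lemma A.1 with $m=4W+2$. In particular, $2\alpha G\le\xi$. Let $\tau:=\alpha\lfloor\tau_0/\alpha\rfloor\in[\tau_0/2,\tau_0]$. We maintain $\|\boldsymbol\theta-h\mathbf x\|_\infty\le\xi$ between moves.

For a relabeling, clip $F$ to $[-W,W]$ and apply Lemma A.1 to the intervals $[hx-h/4,hx+h/4]$. The targets are $hF(x)$ in coordinate $i$ and $hx$ elsewhere. For a fold, use one layer with $p_i=|\cdot|$ and identities elsewhere. The error becomes at most $2\xi\le h/4$, and the identity relabeling restores the invariant.

A test has three phases.

*Positioning.* Use Lemma A.1 to bring each coordinate $j$ within $\xi$ of $v_j:=u_j(x_j)+hx_j$. As $x_j$ increases, these positions increase with gaps of at least $h$, so the register contents are retained.

*Waiting.* Apply $\tau/\alpha$ identity layers. The iterate moves by at most $2\tau G\le h/8$. It thus stays within $h/4$ of $\mathbf v$, and within $2hW=\mu/(8G)$ of $\mathbf u(\mathbf x)$. At the end,

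$$\big|\theta_i-v_i-\tau g_i(\mathbf u(\mathbf x))\big|\le\xi+\tau\mu/8+\tau\alpha\le\tau\mu/2. \tag{3}$$

*Rounding.* By (3) and the margin condition, $\theta_i-v_i$ lies in $[\tau(c+\mu/2),\,h/4]$ if the test succeeds, and in $[-h/4,\,\tau(c-\mu/2)]$ otherwise. Assign the targets $h(x_i+1)$ and $hx_i$ to the corresponding intervals for $\theta_i$. For $j\neq i$, assign the target $hx_j$ to $[v_j-h/4,v_j+h/4]$. Over all register values, the intervals have gaps of at least $\min\{\tau\mu,h/2\}\ge\xi$, and their targets are nondecreasing. Lemma A.1 restores the invariant.

A last application of the lemma sends $h\mathbf x$ to $A\mathbf x/N$. $\square$

**Reading a gradient.** Take an integer resolution $N'\ge1$ and put $R:=N'G$. Relabel $x_i\leftarrow(2R+1)x_i-R$. Then, for each integer $-R\le k<R$, perform a test with a threshold in $(k/N',(k+1)/N')$. Throughout, the old content $x$ is the integer nearest to $x_i/(2R+1)$. This is a nondecreasing function of $x_i$, so all these tests can use the same point $\mathbf u$. The register ends at

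$$(2R+1)x+q,\qquad |q|\le R,\qquad |q-N'g_i(\mathbf u)|\le1. \tag{4}$$

Call this procedure a *read*.

Suppose a sequence of $T$ moves contains reads of resolution at most $N'$. Draw their thresholds independently and uniformly from the stated intervals. The value being tested depends only on the task and on earlier thresholds, so each margin is below $\mu$ with probability at most $2\mu N'$. Take $\mu:=\min\{\gamma,\delta/(2N'T)\}$. By the union bound and Fubini's theorem, some deterministic choice of thresholds gives all reads margin at least $\mu$, outside a set of tasks of probability $\delta$.

To prove Theorem 3.9, it therefore suffices to implement each instruction with polynomially many moves on a polynomial range, such that every test outside a read has margin at least $\gamma$.

## B PROOF OF THEOREM 3.9(i)

**Tables on one register.** Let the possible values be $z_1<\dots<z_m$, and choose $0\le r<m$. Relabel $z_1\mapsto-(2r+1)$ and $z_k\mapsto2(k-1)$ for $k\ge2$, and then fold. This moves the lowest value above exactly $r$ of the others.

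Any order is reached by $m$ such operations, each inserting the lowest unprocessed value into its proper place among the processed ones. To apply a table $F$, order the values by their images and then relabel.

A register can therefore hold a fixed number of fields of polynomial range, transform them arbitrarily, and make any field the most significant. A query is a read followed by a table, and an update with $i=j$ is a table.

**Updates with $i\ne j$.** Give each register a flag and spare fields. For each $a\in\{-N,\dots,N\}$, do the following.

1. Clear all flags, and then raise the flag of $j$ if $x_j=a$.
2. Sweep through the probe list $d$ times. For a probe from $l'$ to $l$, register $l$ makes two reads at resolution $\lceil5/\gamma\rceil$. The first is at $\mathbf u^-$. The second is at $\mathbf u^+$ if $l'$ is flagged, and at $\mathbf u^-$ otherwise. Register $l$ raises its flag if the answers differ by at least $3$, and then discards them.
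3. If $i$ is flagged, it stores $a$ in a spare field.

The second read is admissible once the flag is the most significant field of $l'$. By (4), equal gradient values give answers that differ by at most $2$. Hence no flag is raised when $x_j\ne a$, and flags never leave $B_j$. Values at least $\gamma$ apart give answers that differ by at least $3$. By Assumption 3.7, all of $B_j$ is therefore flagged when $x_j=a$.

At the end, the spare field of $i$ holds $x_j$ if $j\in B_i$, and is empty otherwise. A table completes or skips the update, and the extra fields are erased. $\square$

## C PROOF OF THEOREM 3.9(ii)

Folds are no longer available. Let $f:\mathbb Z\to\{\pm1\}$ be nondecreasing, possibly constant. Using the probe from $j$ to $i$, test with threshold $0$ at $\mathbf u^+$ if $f(x_j)=1$, and at $\mathbf u^-$ otherwise. By Assumption 3.8, this *copy test* has margin at least $\gamma$ and performs

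$$x_i\leftarrow x_i+1[s_{ij}f(x_j)=1]. \tag{5}$$

Two copy tests and a decrement give the *shear* $x_i\leftarrow x_i+s_{ij}f(x_j)$.

**Lemma C.1** (Arbitrary maps from monotone moves). *Let $J$ be a set of at most $8$ registers with joint content in $\Omega:=\{-M,\dots,M\}^J$, and let $\Psi:\Omega\to\Omega$ be any map. There is a sequence of $\mathrm{poly}(M)$ relabelings and copy tests within $J$, on a range $\mathrm{poly}(M)$, that applies $\Psi$ if the signs restricted to $J$ are mixed, and changes nothing otherwise.*

*Proof.* The number of sign patterns on $J$ is bounded by a constant, so the mixed ones can be handled in succession. Fix a mixed pattern $\sigma$. We construct moves that apply $\Psi$ if $s|_J=\sigma$ and change nothing otherwise.

**Step 1: isolating the pattern.** Shears with constant $f$ add $\pm s_{ij}$ to $x_i$. We can also add $\pm s_{ij}s_{jk}$ to $x_i$ for distinct $i,j,k$. To do so, add $\pm Ds_{jk}$ to $x_j$, with $D$ larger than every possible $|x_j|$. Then shear $x_i$ using $f=\mathrm{sign}$, and undo the change to $x_j$. Hence we can add $(M+1)n_i$ to each $x_i$, and subtract it later, where

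$$n_i:=\sum_{j\in J\setminus\{i\}}\sigma_{ij}s_{ij}+\sum_{\substack{j,k\in J\setminus\{i\}\\ j\ne k}}\sigma_{ij}\sigma_{jk}s_{ij}s_{jk}.$$

This sum equals $\nu:=(|J|-1)^2$ if $s|_J=\sigma$, and is at most $\nu-2$ otherwise. After the addition, tasks with pattern $\sigma$ have all registers in $J$ at least $(M+1)\nu-M$. All other tasks have all these registers below that cutoff.

Until the offsets are subtracted, every operation will fix the values below the cutoff. We may thus assume $s|_J=\sigma$. Each register is then a known function of the initial content $\omega\in\Omega$.

**Step 2: registers as linear orders.** To *split* a value $a$ of register $i$, double $x_i$, apply (5), and relabel

$$2z+\beta\ \mapsto\ \begin{cases}z,&z<a\\ a+\beta,&z=a\\ z+1,&z>a\end{cases}\qquad(\beta\in\{0,1\}).$$

Suppose $\omega\ne\omega'$ share a value in register $i$. They differ in some register $j$, because splits never identify values. A split whose $f$ separates their values in $j$ separates them in $i$. After at most $|J||\Omega|$ splits, every register is injective on $\Omega$. Register $i$ then defines a linear order $\prec_i$ on $\Omega$. Write $+{\prec}$ for an order and $-{\prec}$ for its reverse.

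A **$\sigma$-step** replaces one order $\prec_i$ by an order $\prec'$, subject to the following condition. Each pair on which the two orders disagree must be ranked as in $\prec'$ by $\sigma_{ij}{\prec_j}$ for some $j\in J\setminus\{i\}$.

A $\sigma$-step takes $\mathcal O(|\Omega|^2)$ moves. Indeed, bubble sort reduces it to transposing adjacent pairs on which the orders disagree. For such a pair, merge its two values into the lower one. Then split that value using the supporting register $j$, with $f$ separating the pair. By (5), the element that is larger under $\sigma_{ij}{\prec_j}$ ends up on top.

Three facts follow from the definition.

- (a) *Copying* $j$ to $i$, which replaces $\prec_i$ by $\sigma_{ij}{\prec_j}$, is a $\sigma$-step.
- (b) If $\sigma_{ij}{\prec_j}$ and $\sigma_{ik}{\prec_k}$ are reverses of each other, then every replacement of $\prec_i$ is a $\sigma$-step.
- (c) The inverse of a $(-\sigma)$-step is a $\sigma$-step.

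For (c), consider a pair whose ranking changes. If $-\sigma_{ij}{\prec_j}$ ranks it as the new order does, then $\sigma_{ij}{\prec_j}$ ranks it as the old order does.

**Step 3: using a negative triangle.** Let $\sigma_{ab}\sigma_{bc}\sigma_{ca}=-1$. We claim that, from any tuple of orders, $\mathcal O(1)$ $\sigma$-steps reach any tuple $(\prec_i^*)$ that satisfies

$$\prec_a^*\ =\ \sigma_{ab}{\prec_b^*}. \tag{6}$$

Copy $b$ to $a$. Now $\sigma_{ca}{\prec_a}=-\sigma_{cb}{\prec_b}$, so by (b) the order at $c$ can be set freely. For each $l\in J\setminus\{a,c\}$, taking $l=b$ last, set $\prec_c$ to $\sigma_{lc}{\prec_l^*}$ and copy $c$ to $l$. Copy $b$ to $a$ again. By (6), this gives $a$ its target, and it also frees $c$. Setting $\prec_c$ to $\prec_c^*$ proves the claim.

**Step 4: using a positive triangle in reverse.** Since $\sigma$ is mixed, it also has a triangle $a',b',c'$ with product $+1$. Label it so that $\{a',b'\}\ne\{a,b\}$. This triangle is negative for $-\sigma$. Two distinct edges contain no cycle, so some tuple $(\prec_i^*)$ satisfies both (6) and $\prec_{a'}^*=-\sigma_{a'b'}{\prec_{b'}^*}$.

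Take any desired tuple of orders. By Step 3, $\sigma$-steps lead from the current tuple to $(\prec_i^*)$. By Step 3 applied to $-\sigma$, some $(-\sigma)$-steps lead from the desired tuple to $(\prec_i^*)$. Reversing the second sequence by (c) shows that the desired tuple is reached in $\mathcal O(1)$ $\sigma$-steps.

**Step 5: applying $\Psi$.** Reach a tuple in which $\Psi_i$ is nondecreasing along $\prec_i$ for every $i\in J$. Relabel register $i$ to $\Psi_i(\omega)+(M+1)\nu$. Finally, subtract the offsets of Step 1 on all tasks. $\square$

**Updates.** Double $x_i$. For each set $J\supseteq\{i,j\}$ of size at most $8$, apply Lemma C.1 to the following map. An even $x_i$ is replaced by $2F(x_i/2,x_j)+1$, and nothing else changes. When $j=i$, both arguments of $F$ are $x_i/2$. After all these sets, relabel $x_i\leftarrow\lfloor x_i/2\rfloor$.

On a mixed task, some $J$ contains triangles of both signs. The first such $J$ performs the update, and later sets see an odd value and do nothing. On any other task, no register changes. There are $\mathcal O(d^7)$ sets $J$.

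**Queries.** Make a read at resolution $N$ to obtain (4). Use an update on this larger range to replace $(2R+1)x+q$ by $(2R+1)F(x,q)$. Then relabel $x_i$ to the integer nearest to $x_i/(2R+1)$. The result is $F(x,q)$ on mixed tasks, and $x$ on the others.

Mixed tasks thus follow a run of the program, while the other tasks keep $\mathbf x=\mathbf 0$. No fold was used, so App. A completes the proof. $\square$

## D PROOFS OF THE APPROXIMATION RESULTS

**Lemma D.1.** *Let $Z$ be a bounded integer-valued variable that is measurable with respect to real variables $V_1,V_2,\dots$. For every $\delta>0$, there are $m$, $\xi>0$, and a map $\psi$ with the following property. Outside probability $\delta$, $\psi(\mathbf V')=Z$ for all $\mathbf V'$ within $\xi$ of $(V_1,\dots,V_m)$.*

*Proof.* By martingale convergence and the density of bounded Lipschitz functions in $L^1$, some Lipschitz $\varphi$ satisfies $|\varphi(V_1,\dots,V_m)-Z|<1/4$ outside probability $\delta$. Let $\psi$ round $\varphi$ to the nearest integer, and take $\xi$ small. $\square$

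**Proof of Theorem 3.1.** For $j\in B_i$, the function $g_j$ depends only on the coordinates in $B_i$. By induction on $k$, each $1[j\in B_i]\theta_j^k$ is $\mathcal F_i$-measurable. Measurability passes to limits, which proves necessity.

For sufficiency, rounding and truncation reduce to the case $\Phi_i=\epsilon Z_i$, with $Z_i$ bounded and integer-valued. By continuity, $\mathcal F_i$ is generated using rational points $\boldsymbol\theta$ only. Lemma D.1 supplies finitely many such points, a precision $\xi$, and maps $\psi_i$.

Consider the following program. Each register queries its own partial derivative at these points and stores the answers to precision $\xi$. For each pair $(i,j)$, an update copies the answers of $j$ into $i$ and sets a marker. The marker records whether $j\in B_i$. Register $i$ then computes $Z_i$ using $\psi_i$, and stores the integer nearest to $N\epsilon Z_i/A$.

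If $g_i$ depends on $\theta_j$, some rational probe detects this. Hence a finite list of rational probes and a small $\gamma$ satisfy Assumption 3.7 outside probability $\delta$. Choose $A$ so that $[-A,A]^d$ contains the probes, query points, and outputs. Next choose $G$ so that Assumption 3.6 holds outside probability $\delta$. Last, choose $N$ large enough for the storage and the precision, with $A/N\le\epsilon$.

Apply Theorem 3.9(i) to the task distribution conditioned on both assumptions. The accuracy in that theorem, the rounding error $A/N$, and $\delta$ can all be made arbitrarily small. $\square$

**Proof of Theorem 3.3.** Use the same program with the probes $\mathbf u^\pm=\pm\rho\,\mathbf e_j$, for which $g_i(\mathbf u^\pm)=b_i\mp\rho H_{ij}$. For large $\rho$, outside probability $\delta$ we have $\rho|H_{ij}|\ge|b_i|+1$ for all $i\ne j$. Assumption 3.8 then holds with $\gamma=1$ and $s_{ij}=-\mathrm{sign}\,H_{ij}$. These signs are mixed exactly when $\mathbf H$ is mixed. Apply Theorem 3.9(ii). $\square$

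**Proof of Corollaries 3.2 and 3.4.** Let $\mathbf m$ be the posterior mean. After clipping, convergence in probability implies convergence in $L^2$. Letting the cube grow, Theorem 3.1 gives Corollary 3.2. In the same way, Theorem 3.3 gives an excess risk of at most

$$\mathbb E\big[\|\mathbf m\|_2^2\,1[\mathbf H\text{ not mixed}]\big]\le\Pr(\mathbf H\text{ not mixed})\ \mathbb E\|\boldsymbol\theta^*\|_2^2,$$

where Jensen's inequality was applied conditionally on $\mathbf X$.

Take three columns of $\mathbf X$ and rotate the first onto the first axis. Their triangle product has the sign of $ab(ab+\zeta)$. Here $a,b$ are the first entries of the other two columns, and $\zeta$ is the inner product of their remaining entries. The variable $\zeta$ is independent of $(a,b)$, and is distributed as a standard normal times an independent $\chi_{n-1}$ variable. So $\zeta$ is symmetric, and $|\zeta|$ stochastically dominates $|ab|$.

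The product is therefore negative with probability $\frac12\Pr(|\zeta|>|ab|)\in[\frac14,\frac12]$. Disjoint triples of columns are independent. Hence $\lfloor d/3\rfloor$ of them share one sign with probability at most $2(3/4)^{\lfloor d/3\rfloor}$. $\square$

**Proof of Theorem 3.5.** Condition on the stated event. As in the proof of Theorem 3.3, the probes $(\pm\rho\,\mathbf e_j,\mathbf v^\circ)$ with large $\rho$ satisfy Assumption 3.8 among the head coordinates, outside probability $\delta$. By App. C, the head registers can run any program of their own. The hidden coordinates of each query point are supplied by constant tables.

For a hidden index $i$ and $j=j(i)$,

$$g_i(\pm\rho'\mathbf e_j,\mathbf v^\circ)=\pm\rho'\,\mathbf y^\top\partial_i\mathbf X(\mathbf v^\circ)\mathbf e_j+\mathcal O(\rho'^2).$$

For small $\rho'$ and $\gamma$, these probes provide copy tests (5) from $j(i)$ to $i$, outside probability $\delta$. Their signs $s_{ij}$ are determined by $\mathbf g$.

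Since $\mathcal L_t(\mathbf 0,\mathbf v)$ does not depend on $\mathbf v$, the head derivatives determine $\mathbf g$. As before, assume $\boldsymbol\Phi=\epsilon\mathbf Z$ with integers $|Z_i|\le R$. By Lemma D.1, the head can store $\mathbf Z$ and all signs $s_{i\,j(i)}$ in each of its registers, outside probability $\delta$.

To write a hidden register $i$, relabel it to $-R$ and apply $2R$ copy tests from $j=j(i)$ with $f=\mathrm{sign}$. Before each test, an update sets the sign of $x_j$ while keeping the stored data in $|x_j|>0$. Choose the sign $s_{ij}$ for the first $Z_i+R$ tests, and $-s_{ij}$ afterwards. Register $i$ ends at $Z_i$.

Finally, update each head register to its own entry of $\mathbf Z$, and rescale all registers to the output format by relabeling. Choose $A,G,N$ in that order as above, and apply App. A. $\square$

## E PROOFS OF THEOREMS 4.1 AND 4.2

Let $\boldsymbol\Delta^k$ be the iterate for labels $\mathbf y'$ minus the iterate for labels $\mathbf y$, so that $\boldsymbol\Delta^0=\mathbf 0$. The inputs of the $k$-th coordinatewise map differ by

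$$\mathbf z^k:=(\mathbf I-\alpha\mathbf H)\boldsymbol\Delta^{k-1}+\alpha\mathbf X^\top(\mathbf y'-\mathbf y). \tag{7}$$

Vector inequalities are entrywise. A sequence that converges in probability has a subsequence that converges for almost every $\mathbf y$. Every nonempty open set of pairs $(\mathbf y,\mathbf y')$ thus contains a pair of convergence points.

**Proof of Theorem 4.1.** The mixed case follows from Theorem 3.3. Otherwise, all triangle products share one sign. Flipping the signs of coordinates preserves these products, as well as the class of recursions (1) with nondecreasing $p_i^k$. Flip coordinates so that every $H_{1i}$ with $i\ne1$ has the common sign of the products, taken to be positive when $d=2$. The triangles through index $1$ then show that all off-diagonal entries have that sign.

*Case i) Positive entries.* Suppose $\mathbf b'>\mathbf b$. This condition defines an open set of pairs, which is nonempty because $\mathbf H\mathbf 1>\mathbf 0$. If $\boldsymbol\Delta^k<\mathbf 0$, then $\mathbf z^k<\mathbf 0$ by monotonicity. The matrix $(\mathbf I-\alpha\mathbf H)^{-1}=\sum_{r\ge0}(\alpha\mathbf H)^r$ has positive entries, so (7) gives $\boldsymbol\Delta^{k-1}<\mathbf 0$. Since $\boldsymbol\Delta^0=\mathbf 0$, the inequality $\boldsymbol\Delta^K<\mathbf 0$ is impossible. Hence the learner $-\mathbf b$ is not a limit.

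*Case ii) Negative entries.* Now $\mathbf I-\alpha\mathbf H$ has positive entries, so its largest eigenvalue is simple by Perron's theorem. Thus $\mathbf H$ has rank at least $d-1$, and it is invertible by hypothesis. By (7) and induction, $\mathbf b'>\mathbf b$ implies $\boldsymbol\Delta^K\ge\mathbf 0$. The learner $-\mathbf b$ violates this on a nonempty open set of pairs, so it is not a limit. $\square$

**Proof of Theorem 4.2.** We use the following theorem of Meshulam (1996, Theorem 2), in the form stated by Bauschke & Tung (2025, Fact 1.1). Fix finitely many affine subspaces of $\mathbb R^d$. A *relaxed projection* is a map $(1-\lambda)\,\mathrm{id}+\lambda P$, where $\lambda\in[0,1]$ and $P$ is the orthogonal projection onto one of them. Then every sequence generated from a point by successive relaxed projections is bounded.

A scalar proximal operator of a convex function is nondecreasing and $1$-Lipschitz. Hence $\boldsymbol\Delta^k=\mathbf D_k\mathbf z^k$ for diagonal matrices $\mathbf D_k$ with entries in $[0,1]$. With these matrices frozen, $\boldsymbol\Delta^K$ is linear in $\mathbf r:=\mathbf y'-\mathbf y$. It suffices to bound $\boldsymbol\Delta^K$ for each standard basis vector $\mathbf r$, uniformly over $K$, $\alpha$, and all such matrices.

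Write the singular value decomposition $\mathbf X=\sum_l\varsigma_l\mathbf a_l\mathbf v_l^\top$ with $\varsigma_l>0$. The map (7) is a composition of relaxed projections onto the hyperplanes $\{\boldsymbol\Delta:\varsigma_l\mathbf v_l^\top\boldsymbol\Delta=\mathbf a_l^\top\mathbf r\}$, with parameters $\alpha\varsigma_l^2<1$. Each $\mathbf D_k$ is a composition of relaxed projections onto coordinate hyperplanes. All these hyperplanes belong to one fixed finite family.

Suppose no uniform bound existed. Concatenate finite sequences that start at $\mathbf 0$ and reach norms tending to infinity, returning to $\mathbf 0$ between them by $d$ coordinate projections. The resulting sequence is unbounded, which contradicts Meshulam's theorem.

Finally, take unit Gaussian noise and the uniform prior on $\{\pm\mathbf w\}$. The posterior mean is $\mathbf w\tanh(\mathbf y^\top\mathbf X\mathbf w)$, whose Lipschitz constant is $\|\mathbf w\|_2\|\mathbf X\mathbf w\|_2$. Choose $\mathbf w$ so that this exceeds $\kappa(\mathbf X)$. The Lipschitz bound then fails on a nonempty open set of pairs, so this learner is not a limit. $\square$

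## F RELATED WORK

**Universality of gradient-based learning:** The closest results are those of Finn & Levine (2018) and Abbe & Sandon (2020). The latter also obtain polynomial overhead and noise tolerance, and they need no bound on the memory of the emulated algorithm. Both works choose the model to suit the emulation. Here the model cannot be altered or enlarged, and only coordinatewise maps are chosen.

**Learned priors:** Karan et al. (2024) show that unrolled message-passing networks learn the Bayes denoisers for product priors in high dimension. Celentano & Montanari (2022) and Tan et al. (2026) prove asymptotic barriers for a single convex penalty. The present results hold in every fixed dimension, allow dependent priors, and cover regularizers that change at each step.

**Sources of the techniques:** Steering many systems with one control is the subject of ensemble controllability (Agrachev & Sarychev, 2020; Cuchiero et al., 2020). Storing discrete states in real variables, and correcting errors by rounding, are standard in analog computation (Siegelmann & Sontag, 1995; Graça et al., 2008). Building increasing functions from leaky rectifiers appears in Duan et al. (2022), and the flooding in App. B is standard in distributed computing. The two obstructions in Theorem 4.1 are discrete forms of the order principles for competitive and cooperative systems (Hirsch, 1982), combined with sign switching (Harary, 1953). The main new ingredient is the converse in Lemma C.1: once both obstructions are absent, monotone moves generate arbitrary maps.
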